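# Window Comparisons Are Optimal for Drift Detection with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift adversarial is a stream whose distribution changes without a given detector raising an alarm. Such streams are known for detectors that compare two windows, which suggests that safer detectors should be built differently. We show that, once memory is counted, little can be gained in this way. Fix any linear space of expected drifts that must not cause alarms. Against every Gaussian attack, a signed sum of squared two-window comparisons matches the false alarm rate and the power of every one-pass algorithm with $M$ bits, up to any fixed additive error. It uses $O(M\log^2 n)$ running sums on a stream of length $n$. For every linear space of harmful drifts, the same holds in the worst case and without Gaussian assumptions, up to a universal factor in the size of the drift. A semidefinite program yields the windows, the detection threshold, and one random attack that evades all $M$-bit detectors.

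## 1 Introduction

A monitoring system has to report harmful changes in the distribution of its data, known as concept drift [2], while ignoring expected ones such as daily cycles. Most detectors do so by comparing two windows of the stream. Hinder, Vaquet, and Hammer [1] showed that the blind spot of such a detector is the kernel of its window matrix, and that an attacker can hide drift there. They also proposed tailoring detectors so that the blind spot consists of the expected drifts, and left a general theory of this open. The dependence on windows has since been used to argue that drift detection is ill-posed [3].

This raises the question of whether windows are to blame. Block-based detectors avoid the attacks of [1], but that comparison does not charge for memory. An arbitrary algorithm with the same memory could hash its data, adapt its summaries, or run a recurrent network.

We prove that, against Gaussian attacks and against linear spaces of attacks, all such options together save at most a polylogarithmic factor in memory. Window comparisons suffice, provided that they are weighted, randomized, and pooled into one score. This holds for every linear space of expected drifts, so it also solves the tailoring problem for such spaces. The reason is that the averaged Hessian of *any* small-memory detector is itself the expectation of a small random windowing scheme.

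Memory lower bounds are known for many testing problems with i.i.d. or planted data [4–7]. Our results instead cover arbitrary temporal structure and come with a matching detector for each instance. The closest lower bounds concern correlations between two parties [8–10]. They correspond to a single cut of the stream with no expected drift. Dinur [11] combined two-party bounds across time scales for a different problem. Banded quadratic detectors for Gaussian signals are studied in [12], without a comparison to general algorithms of the same memory. Our conclusion resembles the theorem that turnstile algorithms can be replaced by linear sketches [13]. That theorem requires correctness on arbitrary sequences of insertions and deletions and does not apply here.

Section 2 defines detectors and window statistics. Section 3 constructs adversarials for all detectors and states the two optimality theorems. Section 4 evaluates the threshold for the drifts considered in [1], and Section 5 concludes. All proofs are in the appendix.

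## 2 Concept Drift and Detectors with Bounded Memory

We consider streams $X_1,\dots,X_n$ with $n=2^L$. An **$M$-bit detector**, $M\ge1$, draws a random seed and keeps a state $S_t\in\{0,1\}^M$. The state $S_t$ is an arbitrary measurable function of the seed, $t$, $S_{t-1}$, and $X_t$. The seed and $S_n$ determine whether there is an alarm. Earlier alarms can be recorded in one bit. The program and the seed are read-only and are not charged. The attacker knows the program but not the seed.

The **expected drifts** form a linear space $\mathcal V_0\subsetneq\mathbb R^n$ of mean sequences that contains the constant sequence $\mathbf 1$. For a dyadic interval $J\subset[n]$ let
$$U_J=\{w\in\mathbb R^n \mid \operatorname{supp}w\subset J,\ w\perp\mathcal V_0\},$$
and let $\Pi_J$ be the orthogonal projection onto $U_J$. Put $\Pi=\Pi_{[n]}$ and $\Pi_0=I-\Pi$. Write $\mathcal J$ for the set of dyadic intervals of length at least two, and $J^-,J^+$ for the halves of $J\in\mathcal J$.

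The positive and negative parts of $w\in U_J$ have equal mass. Hence $\langle w,Y\rangle$ is a multiple of the difference between two weighted window means of the stream $Y$, and it is unaffected by expected drift. A **window statistic of width $m$** is a sum
$$T=\sum_i\pm\langle w_i,Y\rangle^2$$
that uses at most $2m$ vectors $w_i\in U_J$ for each $J\in\mathcal J$. The vectors may be random but do not depend on the data. Computing $T$ takes $2mL$ running sums and one accumulator.

We obtain such statistics from symmetric matrices. Define the **components** of a symmetric matrix $B$ by
$$B^J=\Pi_JB\Pi_J-\Pi_{J^-}B\Pi_{J^-}-\Pi_{J^+}B\Pi_{J^+},\qquad J\in\mathcal J .$$
They sum to $\Pi B\Pi$. This splitting follows the idea of wavelets with vanishing moments [14]. Algorithm 1 applies a Gaussian version of the sketch of [15] to each component.

> **Algorithm 1: Pooled Two-Window Statistic**
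>
> *Input:* a symmetric matrix $H=\Pi H\Pi$, a width $m$, a real stream $Y$.
>
> 1. For each $J\in\mathcal J$, split $H^J=H^J_+-H^J_-$ into its positive and negative spectral parts. Independently draw $m$ vectors from $N(0,H^J_+/m)$ with sign $+$, and $m$ vectors from $N(0,H^J_-/m)$ with sign $-$. Set $T=0$.
> 2. At time $t$, add $w_tY_t$ to the running sum of each vector $w$ whose interval contains $t$.
> 3. When an interval ends, add the signed squares of its sums to $T$ and release them.
> 4. Return $T$.

Below, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The Frobenius, nuclear, and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|$. The letters $c,C$ denote positive universal constants.

## 3 Adversarial Attacks and Optimal Detectors

### 3.1 Memory Adversarials

The role of the window matrix in [1] is now played by a seminorm. For symmetric $H$ and $B$ define
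$$\nu(H)^2=\sum_{J\in\mathcal J}\|H^J\|_*^2,\qquad \mathcal H_m=\{H=\Pi H\Pi \mid \|H\|_F\le1,\ \nu(H)^2\le m\},$$
$$\|B\|_m=\max_{H\in\mathcal H_m}\langle H,B\rangle .$$
Up to a factor of two, $\|B\|_m$ equals
$$\Big(\sum_{J\in\mathcal J}\sum_{i\le m}\sigma_i(B^J)^2\Big)^{1/2},\tag{1}$$
where $\sigma_1\ge\sigma_2\ge\dots$ are the singular values. Thus only the $m$ strongest window comparisons in each interval count.

**Theorem 1.** *Let $R_0,R_1\succeq\sigma^2I$ be covariance matrices and let $\varepsilon>0$. For all sufficiently large $\kappa$, the alarm probabilities of every $M$-bit detector under $N(0,R_0+\kappa\Pi_0)$ and $N(0,R_1+\kappa\Pi_0)$ differ by at most*
$$8\sigma^{-2}\,\|R_1-R_0\|_{ML}+\varepsilon .$$

The term $\kappa\Pi_0$ is a random expected drift, present in both streams. If the noise level is unknown, a detector cannot rely on the diagonal of the covariance. We therefore define the **visibility** of a drift covariance $\Sigma$ by
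$$\operatorname{vis}_m(\Sigma)=\max\Big\{\langle H,\Sigma\rangle \Bigm| H\in\mathcal H_m,\ \sum_t|H_{tt}|\le1\Big\}.$$

The attacks in [1] mix two concepts $P$ and $Q$. In that model we need neither Gaussian noise nor a large expected drift. Fix a smooth, odd, 1-Lipschitz map $\varphi:\mathbb R\to[-\frac12,\frac12]$ with bounded second derivative that is the identity on $[-\frac14,\frac14]$.

**Proposition 1.** *Let $\mathcal V_0=\mathbb R\mathbf 1$, and let $P,Q$ be distributions on any data space. Draw $g\sim N(0,\Sigma)$, where $\Sigma\mathbf 1=0$, and then independently*
$$X_t\sim\tfrac{1+\varphi(g_t)}2\,P+\tfrac{1-\varphi(g_t)}2\,Q .$$
*For every $M$-bit detector, the alarm probability on this stream is within $C\operatorname{vis}_{ML}(\Sigma)$ of its alarm probability on an i.i.d. stream from $(P+Q)/2$.*

### 3.2 Optimality of Two-Window-Based Detectors

We first consider a given random attack, and then the worst attack in a linear space.

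**The Gaussian case.** Let $R_0$ be the covariance of the noise, which may be correlated in time. A Gaussian attack with covariance $\Sigma$ changes it to $R_1=R_0+\Sigma$. The following is a Neyman–Pearson lemma for bounded memory. It loses nothing in the size of the drift or the length of the stream.

**Theorem 2.** *Let $I\preceq R_0\preceq\Lambda I$, $R_1\succeq I$, $M\geq 1$, and $\delta\in(0,1)$. There is a window statistic $T$ of the stream $X$, of width at most $C(\Lambda/\delta)^C\,ML$, with the following property.*

*Suppose that an $M$-bit detector raises an alarm with probability at most $\alpha$ under $N(u,R_0)$ and at least $\beta$ under $N(u,R_1)$, for all $u\in\mathcal V_0$. Then, for some $\tau\in[-\infty,\infty]$, the rule $T>\tau$ has the same guarantee with $\alpha+\delta$ and $\beta-\delta$.*

One statistic therefore dominates the ROC curves of all $M$-bit detectors, up to $\delta$.

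**The worst case.** Now let $X_t\in\mathbb R^d$ be independent, with means $v_t$ and $\mathbb E\|X_t-v_t\|^4\le1$. Their distributions are otherwise unknown and may vary with $t$. Let $v$ be the $n\times d$ matrix of means.

Fix a linear space $\mathcal V\supset\mathcal V_0$ of possible drifts. Fix also a matrix $A\succeq0$ that measures harm and vanishes on $\mathcal V_0$, but not on all of $\mathcal V$. A stream is **expected** if the columns of $v$ lie in $\mathcal V_0$. It is a **threat of size $\langle A,vv^\top\rangle$** if they lie in $\mathcal V$. For $A=\Pi$, the size is the squared distance from the expected drifts.

A detector is **$r$-safe** if its alarm probability is at most $1/3$ on every expected stream and at least $2/3$ on every threat of size at least $r$. Define
$$r_m=\sup\{\langle A,\Sigma\rangle \mid \Sigma\succeq0,\ \operatorname{ran}\Sigma\subset\mathcal V,\ \operatorname{vis}_m(\Sigma)\le1\}.$$
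By duality, $1/r_m$ is the value of the semidefinite program
$$\max\Big\{\lambda \Bigm| H\in\mathcal H_m,\ \sum_t|H_{tt}|\le1,\ x^\top(H-\lambda A)x\ge0\ \ \forall x\in\mathcal V\Big\}.\tag{2}$$

**Theorem 3.** *The following hold for all $n,d,\mathcal V_0,\mathcal V$, and $A$.*

1. *No $M$-bit detector is $c\,r_{ML}$-safe. One pair of Gaussian laws, independent of the detector, witnesses this.*
2. *Let $H$ solve (2). Run Algorithm 1 with width $m$ on $Y_t=\langle\gamma,X_t\rangle+\zeta_t$, where $\gamma\sim N(0,I_d)$ and $\zeta\sim N(0,I_n)$ are independent parts of the seed. For every $\delta\in(0,1)$ there are $\tau_\delta,C_\delta$, depending only on $\delta$, such that the rule $|T|>\tau_\delta$ errs with probability at most $\delta$ on every expected stream and on every threat of size at least $C_\delta r_m$. The same guarantee is attainable with $C_\delta\,mL^2$ bits.*

*In particular, if any $M$-bit detector is $r$-safe, then a window detector of width $ML$ is $Cr$-safe and can be run in $O(M\log^3n)$ bits.*

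Part 2 also holds for kernel embeddings, with the same proof. For a kernel bounded by $1/4$ with a separable feature space, replace $\langle\gamma,\cdot\rangle$ by a centered Gaussian process whose covariance is the kernel. The size of a threat is then measured in squared maximum mean discrepancy.

## 4 Evaluation of the Threshold

Table 1 gives the threshold in four cases. Its entries are proved analytically.

**Table 1.** *The threshold $r_m$ for $A=\Pi$, up to universal factors. Step functions are constant on $b$ equal blocks. The numbers $l,b$ are powers of two with $2\le l,b\le n/2$, and $2l\le b$ in the last row.*

| Expected drifts $\mathcal V_0$ | Possible drifts $\mathcal V$ | $r_m$ |
|---|---|---|
| arbitrary | $\mathcal V_0$ plus one fault signature | $1$ |
| constants | step functions | $\sqrt b$ |
| constants | $l$-periodic sequences | $\sqrt l\,\sqrt{1+l/m}$ |
| step functions with a period of $l$ blocks | step functions | $\sqrt b\,\sqrt{1+l/m}$ |

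**Periodic drift.** The adversarials for two sliding windows in [1] are periodic. The third row shows that they remain hard for every detector that cannot store a period, even if the period is known.

In Proposition 1, let $g$ be a centered $l$-periodic Gaussian pattern of amplitude $\epsilon\le1$. Section A.6 gives $\operatorname{vis}_m\le4\epsilon^2(n/l)\sqrt m$. The attack is therefore hidden from all $M$-bit detectors while $n\le c\,l/(\epsilon^2\sqrt{ML})$. With unlimited memory and fixed $P\ne Q$, a stream of length $O(l+\sqrt l/\epsilon^2)$ reveals it.

**Application to seasonal monitoring.** In the water networks of [1], demand cycles must be ignored and leaks reported. By the first row, a leak with a known signature is found at the optimal rate with width one, however complicated the cycles are. By the second row, width one also suffices for arbitrary step drift when there are no cycles.

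The last row combines arbitrary step drift with cycles. The threshold now grows by the factor $\sqrt{1+l/m}$, and no algorithm avoids this beyond logarithms. Here the memory is needed to *ignore* the expected drift.

## 5 Conclusion

For Gaussian attacks and for linear spaces of attacks, the blind spots of well-chosen windows are shared by all detectors with polylogarithmically less memory. This remains true when an arbitrary linear space of drifts must be tolerated, and program (2) computes a suitable detector.

We have not determined the smallest possible memory overhead. The lower bounds with general $\mathcal V_0$ use the requirement that expected drifts of every amplitude be tolerated. Nonlinear classes of drifts, attackers who observe the seed, and the cost of storing the window weights are not covered.

## A Proofs

### A.1 Preliminaries

We use three standard results.

* **Anti-concentration** [16]. A nonzero polynomial $p$ of degree at most $k$ in jointly Gaussian variables satisfies $\mathbb P[|p|\le\varepsilon(\mathbb Ep^2)^{1/2}]\le Ck\varepsilon^{1/k}$.
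* **Minimax** [17]. For a continuous concave–convex function on a product of two convex sets, one of them compact, supremum and infimum can be exchanged.
* **Gaussian interpolation.** Let $F\in C^2$ have bounded derivatives up to order two, and let $V_\theta\sim N(0,(1-\theta)\Gamma_0+\theta\Gamma_1)$. Then
$$\mathbb EF(V_1)-\mathbb EF(V_0)=\frac12\int_0^1\langle\Gamma_1-\Gamma_0,\mathbb E\nabla^2F(V_\theta)\rangle\,d\theta .$$

Bounding a Gaussian distinguishing advantage through second derivatives is also the strategy of [18].

Let $E_J$ be the coordinate projection onto $J$. Then $Q_J=E_J-\Pi_J$ is the orthogonal projection onto $E_J\mathcal V_0$.

The maps $B\mapsto\Pi_JB\Pi_J$ are orthogonal projections for the Frobenius product. They are nested for nested intervals and orthogonal for disjoint ones. They vanish for singletons, because $\mathbf 1\in\mathcal V_0$. Hence the maps $B\mapsto B^J$ are mutually orthogonal projections with sum $B\mapsto\Pi B\Pi$. From the definition,
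$$\|B^J\|\le2\|E_JBE_J\|,\qquad \operatorname{rank}B^J\le3\operatorname{rank}B.\tag{3}$$
With $\omega(B)^2=\sum_J\|B^J\|^2$, Cauchy–Schwarz and the duality of nuclear and operator norms give
$$\operatorname{vis}_m(B)\le\|B\|_m\le\min\{\|\Pi B\Pi\|_F,\ \sqrt m\,\omega(B)\}.\tag{4}$$

To verify (1), call its value $s$, and let $G_J$ be a best rank-$m$ approximation of $B^J$. Then $\|B^J-G_J\|\le\|G_J\|_F/\sqrt m$, so $\|B\|_m\le2s$. Conversely, $H=\sum_J(G_J)^J$ satisfies $\langle H,B\rangle=s^2$ and $\|H\|_F\le s$. By (3), $\nu(H)\le\sqrt{3m}\,s$. Thus $\|B\|_m\ge s/\sqrt3$.

Next, we have the identities
$$H^J=\Pi_J\big(E_JHE_J-\Pi_{J^-}H\Pi_{J^-}-\Pi_{J^+}H\Pi_{J^+}\big)\Pi_J,$$
$$E_JHE_J-\Pi_JH\Pi_J=Q_JHE_J+\Pi_JHQ_J .$$
Applying the second to $J^-$ and $J^+$ yields
$$\|H^J\|_*\le2\|E_{J^-}HE_{J^+}\|_*+2\|Q_{J^-}HE_{J^-}\|_*+2\|Q_{J^+}HE_{J^+}\|_* .\tag{5}$$

Finally, the output of Algorithm 1 satisfies
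$$\mathbb E[T\mid Y]=Y^\top HY,\qquad \operatorname{Var}[T\mid Y]=\frac2m\sum_{J,\pm}(Y^\top H^J_\pm Y)^2.\tag{6}$$

### A.2 Proof of Theorem 1

The first lemma collects two standard consequences of exponential moments. Part (a) is the level-one inequality.

**Lemma 1.**

*(a) Let $Z$ be centered with identity covariance and $\mathbb Ee^{\langle\lambda,Z\rangle}\le e^{2\|\lambda\|^2/3}$ for all $\lambda$. Let $S$ take at most $2^M$ values, and put $\mu=\mathbb E[Z\mid S]$. Then $\mathbb E\mu\mu^\top\preceq I$ and $\mathbb E\|\mu\|^2\le2M$.*

*(b) Let $\xi$ be centered Gaussian with covariance at most $I$. For any $2^M$ matrices $0\preceq G_s\preceq I$ of trace at most $2M$, we have $\mathbb E\max_s\xi^\top G_s\xi\le8M$.*

*Proof.* (a) The first claim is Jensen's inequality. If $S=s$ has probability $p_s$ and conditional mean $\mu_s$, then $e^{\langle\lambda,\mu_s\rangle}\le e^{2\|\lambda\|^2/3}/p_s$. Taking $\lambda=\frac34\mu_s$ gives $\|\mu_s\|^2\le\frac83\ln(1/p_s)$. The average is at most $\frac83M\ln2\le2M$.

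(b) Absorbing the covariance into $G_s$, we may assume that $\xi$ is standard. Then
$$\mathbb Ee^{\xi^\top G_s\xi/4}=\det(I-G_s/2)^{-1/2}\le e^{\operatorname{tr}G_s/2}\le e^M .$$
The expected maximum is thus at most $4\ln(2^Me^M)\le8M$. ∎

The next lemma is the central step.

**Lemma 2.** *There is $\kappa_0$, depending only on $\mathcal V_0$, with the following property. Let $f:\mathbb R^n\to\{0,1\}$ be a deterministic $M$-bit detector. Let $V\sim N(0,\Gamma)$ and $Z\sim N(0,I)$ be independent, with $\Gamma\succeq\kappa_0\Pi_0$. Then*
$$H=\mathbb E\big[f(V+Z)(ZZ^\top-I)\big]$$
*satisfies $\|H\|_F\le1$ and $\nu(H)^2\le200ML$.*

*Proof.* For symmetric $B$, the variable $Z^\top BZ-\operatorname{tr}B$ is centered with variance $2\|B\|_F^2$. Since $|f-\frac12|=\frac12$, we get $\langle B,H\rangle\le\|B\|_F$. This proves the first claim.

Let $\mathcal F_t=\sigma(V,Z_1,\dots,Z_t)$ and $f_t=\mathbb E[f(V+Z)\mid\mathcal F_t]$. The variable $f_t$ is a function of $(V,S_t)$. For $J=(i,j]$ put
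$$f_J=f_j-f_i,\qquad a_J=(\mathbb Ef_J^2)^{1/2},\qquad Z_J=E_JZ .$$
Martingale increments are orthogonal, so for each dyadic length $\ell$,
$$\sum_{|J|=\ell}a_J^2\le\tfrac14.\tag{7}$$
If $q$ is integrable and $\mathcal F_j$-measurable with $\mathbb E[q\mid\mathcal F_i]=0$, then
$$\mathbb E[fq]=\mathbb E[f_Jq].\tag{8}$$
We bound the nuclear norms in (5) by testing against a matrix $O$ with $\|O\|\le1$.

*Step 1: interaction between two halves.* Let $k$ be the last point of $J^-$, and let $\mu=\mathbb E[Z_{J^-}\mid V,S_k]$. The increment $f_{J^+}$ is a function of $(V,S_k,Z_{J^+})$, and $Z_{J^+}$ is independent of $\mathcal F_k$. By (8),
$$\langle O,E_{J^-}HE_{J^+}\rangle=\mathbb E[f_{J^+}Z_{J^-}^\top OZ_{J^+}]=\mathbb E[f_{J^+}\,\mu^\top OZ_{J^+}]\le a_{J^+}(\mathbb E\|\mu\|^2)^{1/2}.$$
Lemma 1(a), applied conditionally on $V$, gives
$$\|E_{J^-}HE_{J^+}\|_*\le\sqrt{2M}\,a_{J^+}.\tag{9}$$

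*Step 2: directions masked by expected drift.* Fix a dyadic interval $J=(i,j]$ and work in $\mathbb R^J$. Write $Z_J=(Z'+Z'')/\sqrt2$, where $Z',Z''$ are standard Gaussian and independent of each other, of $V$, and of the noise outside $J$. Since $\mathbb E[Z'Z''^\top\mid V,Z]=\frac12(Z_JZ_J^\top-I)$, equation (8) gives
$$\langle O,Q_JHE_J\rangle=2\,\mathbb E[f_J\,Z'^\top Q_JOZ''].\tag{10}$$

Put $W=E_JV+Z'/\sqrt2$, so that the samples in $J$ are $W+Z''/\sqrt2$. Decompose $Z'=\hat Z+\xi$ with $\hat Z=\mathbb E[Z'\mid W]$. The Gaussian vector $\xi$ is independent of $W$ and has covariance at most $I$. The covariance of $\hat Z$ is
$$(I+2E_J\Gamma E_J)^{-1}\preceq(I+2\kappa_0E_J\Pi_0E_J)^{-1}.$$
The matrices $E_J\Pi_0E_J$ and $Q_J$ have the same range. We can therefore choose $\kappa_0$ so that $\mathbb E\|Q_J\hat Z\|^2\le1$ for all $J$. As $Z''$ is independent of $\hat Z$, the contribution of $\hat Z$ to (10) is at most $2a_J$.

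For the contribution of $\xi$, let $\mathcal G=\sigma(V,Z',S_i)$ and $\mu'=\mathbb E[Z''\mid\mathcal G,S_j]$. The vector $Z''$ is independent of $\mathcal G$, and $S_j$ is a function of $(W,S_i,Z'')$. Hence
$$\mathbb E[\mu'\mu'^\top\mid\mathcal G]=G(W,S_i)$$
depends only on $W$ and $S_i$. By Lemma 1(a), every matrix $G(w,s)$ lies between $0$ and $I$ and has trace at most $2M$.

Both $f_J$ and $\xi$ are determined by $(\mathcal G,S_j)$. Therefore
$$\begin{aligned}\mathbb E[f_J\,\xi^\top Q_JOZ'']&=\mathbb E[f_J\,\xi^\top Q_JO\mu']\\&\le a_J\big(\mathbb E[\xi^\top Q_JO\,G(W,S_i)\,O^\top Q_J\xi]\big)^{1/2}\le\sqrt{8M}\,a_J .\end{aligned}$$
In the last step we took the maximum over the $2^M$ values of $S_i$ and applied Lemma 1(b) conditionally on $W$. Altogether,
$$\|Q_JHE_J\|_*\le2(1+\sqrt{8M})\,a_J\le8\sqrt M\,a_J.\tag{11}$$

*Step 3: summation.* By (5), (9), and (11), $\|H^J\|_*\le19\sqrt M(a_{J^-}+a_{J^+})$. Squaring and using (7) on each of the $L$ levels gives $\nu(H)^2\le361ML/2$. ∎

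*Proof of Theorem 1.* We may fix the seed and rescale to $\sigma=1$. For an integrable random vector $X$ and an independent $u\sim N(0,\kappa\Pi_0)$, conditioning on $X$ gives
$$d_{\rm TV}(X+u,\ \Pi X+u)\le\mathbb E\|X\|/\sqrt\kappa.\tag{12}$$
So we may replace each $R_i$ by $\Pi R_i\Pi+\Pi_0$. The error vanishes as $\kappa\to\infty$, uniformly over detectors. After the replacement, $R_1-R_0=\Pi(R_1-R_0)\Pi$.

Apply Gaussian interpolation to $F(y)=\mathbb Ef(y+Z)$ with $\Gamma_i=R_i-I+\kappa\Pi_0$. For $\kappa\ge\kappa_0$, each matrix $H=\mathbb E\nabla^2F(V_\theta)$ is of the form in Lemma 2. Hence $\Pi H\Pi\in\sqrt{200}\,\mathcal H_{ML}$. The claim follows because $\sqrt{200}/2<8$. ∎

### A.3 Proof of Proposition 1

The seed can contain independent samples from $P$ and $Q$ for every time step. It therefore suffices to consider a deterministic $M$-bit detector $f$ that reads the signs $s_t\in\{\pm1\}$ selecting the concept. Let $F(y)$ be its alarm probability for independent signs with means $y\in[-\frac12,\frac12]^n$.

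For fixed $y$, put $Z_t=(s_t-y_t)/\sqrt{1-y_t^2}$. By Hoeffding's lemma, $Z$ satisfies the assumptions of Lemma 1(a). Let $G$ have zero diagonal and off-diagonal entries
$$G_{ij}=\mathbb E[fZ_iZ_j]=\sqrt{(1-y_i^2)(1-y_j^2)}\;\partial_i\partial_jF(y).$$
Bessel's inequality gives $\|G\|_F^2\le\frac12$. Step 1 of Lemma 2 uses only independence and Lemma 1(a), so (7) and (9) give $\sum_J\|E_{J^-}GE_{J^+}\|_*^2\le ML/2$.

Interpolate $F(\varphi(g))$ between the covariances $\operatorname{diag}\Sigma$ and $\Sigma$. Under the first, the signs are i.i.d. and fair, because $\varphi$ is odd. Only off-diagonal derivatives occur. The difference of the alarm probabilities is thus $\frac12\langle H,\Sigma\rangle$, where $H$ is an average of matrices $DGD$ with $D$ diagonal and $\|D\|^2\le\frac43$. By convexity,
$$\|H\|_F\le1,\qquad\sum_J\|E_{J^-}HE_{J^+}\|_*^2\le ML .$$

Each $Q_J$ has rank one, so $\|Q_JHE_J\|_*\le\|E_JHE_J\|_F$. The squares of these norms sum to at most one per level. By (5), $\nu(H)^2\le CML$.

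Finally, $H$ has zero diagonal, and $H-\Pi H\Pi$ has rank at most two and Frobenius norm at most one. Hence $\sum_t|(\Pi H\Pi)_{tt}|\le\sqrt2$. Since $\Sigma=\Pi\Sigma\Pi$, we conclude that $|\langle H,\Sigma\rangle|\le C\operatorname{vis}_{ML}(\Sigma)$. ∎

### A.4 Proof of Theorem 2

We move $R_1$ as close to $R_0$ as possible without an $M$-bit detector noticing, and sketch the likelihood ratio of the resulting pair. The use of a least favorable pair comes from robust testing [19].

Let $\bar R_i$ be $\Pi R_i\Pi$, viewed as an operator on $U=\mathcal V_0^\perp$. A window statistic depends only on $\Pi X$, whose law under $N(u,R_i)$ is $N(0,\bar R_i)$. Put $\Lambda_1=\Lambda\delta^{-3}$.

If $\|\bar R_1\|>\Lambda_1$, take a top unit eigenvector $w$ and the rule $\langle w,X\rangle^2>\Lambda/\delta$. Its false alarm probability is at most $\delta$ by Markov's inequality. Its miss probability is at most $\mathbb P[|N(0,1)|\le\delta]\le\delta$. So assume $\|\bar R_1\|\le\Lambda_1$.

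*Step 1: the least favorable covariance.* Let $\eta\in(0,\frac12)$ be chosen below, and put $\varepsilon=\eta/\sqrt{ML}$. Consider the compact convex set
$$\mathcal B=\{\Delta=\Pi\Delta\Pi \text{ symmetric}\mid\omega(\Delta)\le\varepsilon\}.$$
Components on one level have disjoint supports, so every $\Delta\in\mathcal B$ has $\|\Delta\|\le\sqrt L\,\varepsilon\le\eta$. By (4), also $\|\Delta\|_{ML}\le\eta$.

Let $\Delta\in\mathcal B$ minimize
$$\operatorname{tr}\big(\bar R_0^{-1}(\bar R_1-\Delta)\big)-\ln\det(\bar R_1-\Delta),$$
and set
$$R=\bar R_1-\Delta,\qquad H=\bar R_0^{-1}-R^{-1},\qquad q(x)=x^\top Hx .$$
The gradient of the objective at $\Delta$ is $-H$. Hence $\Delta$ maximizes $\langle H,\cdot\rangle$ on $\mathcal B$. If $H\neq0$, then by (3) the matrix $\frac{\varepsilon}{2\nu(H)}\sum_J\|H^J\|_*(\operatorname{sign}H^J)^J$ belongs to $\mathcal B$. It follows that
$$s:=\langle H,\Delta\rangle\ge\varepsilon\,\nu(H)/2.\tag{13}$$

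*Step 2: comparison with the given detector.* Apply Theorem 1 to $R_1$ and $R_1-\Delta$ with $\sigma^2=\frac12$. Given $x\in U$, feed $x+u$ to the detector, where $u\sim N(0,\kappa\Pi_0)$ and $\kappa$ is large. By (12), this randomized test rejects with probability at most $\alpha+\eta$ under $N(0,\bar R_0)$ and at least $\beta-17\eta$ under $N(0,R)$.

If $H=0$, then $R=\bar R_0$, so $\beta\le\alpha+18\eta$ and $\|\bar R_1-\bar R_0\|\le\eta$. For any unit $w\in U$, the level-$\alpha$ test based on $\langle w,X\rangle^2$ then has power at least $\alpha-C\eta$, which suffices.

Otherwise, the Neyman–Pearson lemma provides $\tau_0$ with
$$\mathbb P_{\bar R_0}[q>\tau_0]\le\alpha+\eta,\qquad\mathbb P_R[q>\tau_0]\ge\beta-17\eta.\tag{14}$$

*Step 3: return to the true attack.* Couple $X=\bar R_1^{1/2}Z$ and $X'=R^{1/2}Z$, with $Z$ standard Gaussian on $U$. Since $\bar R_1\succeq I$, the usual perturbation bound for square roots gives $\|\bar R_1^{1/2}-R^{1/2}\|\le\eta$. Thus $q(X)-q(X')$ has mean $s$ and standard deviation
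$$\sqrt2\,\big\|\bar R_1^{1/2}H\bar R_1^{1/2}-R^{1/2}HR^{1/2}\big\|_F\le4\eta\sqrt{\Lambda_1}\,\|H\|_F .$$
By Chebyshev's inequality, $q(X)\ge q(X')+s-\sqrt\eta\|H\|_F$ except with probability $16\eta\Lambda_1$.

Since $R\succeq I/2$, the standard deviation of $q(X')$ is at least $\|H\|_F/\sqrt2$. Anti-concentration gives
$$\mathbb P\big[|q(X')-\tau_0|\le\sqrt\eta\|H\|_F\big]\le C\eta^{1/4}.$$
Together with (14), this yields
$$\mathbb P_{\bar R_1}[q>\tau_0+s]\ge\beta-C\Lambda_1\eta^{1/4}.\tag{15}$$

*Step 4: the margin $s$ absorbs the sketching error.* Let $T$ be the output of Algorithm 1 for $H$. Under both hypotheses, $\mathbb E(X^\top BX)^2\le3\Lambda_1^2\|B\|_*^2$ for every $B\succeq0$ on $U$. By (6) and (13),
$$\mathbb E(T-q)^2\le\frac{6\Lambda_1^2\,\nu(H)^2}m\le\frac{24\Lambda_1^2\,ML}{m\eta^2}\,s^2 .$$
For $m=\lceil96\Lambda_1^2\eta^{-3}ML\rceil$ we obtain $\mathbb P[|T-q|\ge s/2]\le\eta$.

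By (14) and (15), the rule $T>\tau_0+s/2$ has false alarm probability at most $\alpha+2\eta$ and power at least $\beta-C\Lambda_1\eta^{1/4}$. Take $\eta=(c\delta/\Lambda_1)^4$. Neither $H$ nor $m$ depends on the given detector. ∎

### A.5 Proof of Theorem 3

For a unit vector $w\perp\mathcal V_0$, (3) shows that $ww^\top/\sqrt3$ is feasible in the definition of $\operatorname{vis}_m$. Hence $\operatorname{vis}_m(\Sigma)\ge\|\Pi\Sigma\Pi\|/\sqrt3$, and $0<r_m<\infty$.

By homogeneity, $1/r_m$ is the infimum of $\operatorname{vis}_m(\Sigma)$ over all $\Sigma\succeq0$ with range in $\mathcal V$ and $\langle A,\Sigma\rangle=1$. Exchanging this infimum with the maximum over $H$ gives (2). Here we use that the vectors with $x^\top Ax>0$ are dense in $\mathcal V$.

*Part 1.* The minimax theorem also gives
$$\operatorname{vis}_m(\Sigma)=\inf_{D\text{ diagonal}}\big(\|\Sigma-D\|_m+\|D\|\big).$$
Put $\varepsilon=1/200$. Choose $\Sigma\succeq0$ with range in $\mathcal V$ and a diagonal $D$ such that
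$$\|\Sigma-D\|_{ML}+\|D\|<\varepsilon,\qquad\langle A,\Sigma\rangle\ge\varepsilon\,r_{ML}/2 .$$
We use only the first coordinate of $\mathbb R^d$. Let $R_0=\frac38I+D$ and $R_1=\frac38I+\Sigma$.

The law $N(0,R_0+\kappa\Pi_0)$ is a mixture of expected streams. Indeed, the noise variances lie in $[\frac14,\frac12]$, so the fourth moments are below one. A safe detector therefore raises an alarm with probability at most $1/3$ under this law. By Theorem 1 with $\sigma^2=\frac14$ and $\kappa$ large, its alarm probability under $N(0,R_1+\kappa\Pi_0)$ is at most $\frac13+\frac15=\frac8{15}$.

The second law is a mixture of threats of size $g^\top Ag$, where $g\sim N(0,\Sigma)$. By anti-concentration, this size is at least $c\,r_{ML}$ with probability at least $9/10$. A $c\,r_{ML}$-safe detector would thus raise an alarm with probability at least $\frac9{10}\cdot\frac23=\frac9{15}$, a contradiction.

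*Part 2: expected streams.* Write $\xi=X-v$. All windows annihilate $\mathcal V_0$, so we may replace $Y_t$ by $\langle\gamma,\xi_t\rangle+\zeta_t$. Given $\gamma$, these variables are independent and centered. Unconditionally, $\mathbb EY_t^4=3\,\mathbb E(1+\|\xi_t\|^2)^2\le12$. Expanding the square gives, for symmetric $B$,
$$\mathbb E(Y^\top BY)^2\le12\Big(\Big(\sum_t|B_{tt}|\Big)^2+2\|B\|_F^2\Big).$$
By (6), $\mathbb ET^2\le36+72\,\nu(H)^2/m\le108$. Choose $\tau_\delta$ so that $|T|\le\tau_\delta-1$ except with probability $\delta/2$.

*Part 2: threats.* Condition on the $n\times d$ data matrix $X$, and put $K=XX^\top$ and $\rho^2=\mathbb E[T^2\mid X]$. Then $Y\sim N(0,K+I)$, so (6) gives
$$\begin{aligned}\rho^2\ge\mathbb E[(Y^\top HY)^2\mid X]&=\langle H,K+I\rangle^2+2\operatorname{tr}\big((H(K+I))^2\big)\\&\ge\langle H,K+I\rangle^2+4\|HX\|_F^2 .\end{aligned}$$
The rows of $\xi$ are independent and centered. Hence
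$$\mathbb E\langle\xi,Hv\rangle^2\le\|Hv\|_F^2,\qquad\mathbb E\|H\xi\|_F^2\le1,\qquad\mathbb E\langle\xi,H\xi\rangle^2\le3 .$$
Let $a=\sqrt{20/\delta}$. Except with probability $\delta/4$, we have
$$|\langle\xi,Hv\rangle|\le a\|Hv\|_F,\qquad\|H\xi\|_F\le a,\qquad|\langle\xi,H\xi\rangle|\le a .$$
On this event, $\|Hv\|_F\le\rho/2+a$. Using (2) and $|\operatorname{tr}H|\le1$,
$$\frac{\langle A,vv^\top\rangle}{r_m}\le\langle H,vv^\top\rangle=\langle H,K\rangle-2\langle\xi,Hv\rangle-\langle\xi,H\xi\rangle\le(1+a)\rho+4a^2 .$$
A threat of size at least $C_\delta r_m$ therefore has $\rho\ge(C_\delta-4a^2)/(1+a)$.

Given $X$, the statistic $T$ is a polynomial of degree at most four in the Gaussian vector $Y$ and the Gaussian windows. For large $C_\delta$, anti-concentration gives $\mathbb P[|T|\le\tau_\delta+1\mid X]\le\delta/4$ on the above event. So the total error is at most $\delta/2$, even if $T$ is computed only to within one.

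*Part 2: finite precision.* We may assume $m\le n$, because $\mathcal H_m=\mathcal H_n$ for $m\ge n$. There are then at most $2n^2$ window sums $z_i$. Given $Y$, each is centered Gaussian with some variance $s_i^2$.

Let $N=\lceil Cn^2/\delta\rceil$. Round every increment to a multiple of $N^{-4}$, and store the sums modulo $N^4$, in $[-N^4/2,N^4/2)$. Raise an alarm immediately if a completed residue exceeds $N$ in absolute value. Otherwise use the residues in place of the $z_i$.

* On an expected stream, $\mathbb Ez_i^2\le2\|H^J\|_*/m\le2$. So all $|z_i|\le N/2$ except with probability $O(n^2/N^2)$.
* If some $s_i\ge N^2$, the density of $z_i$ modulo $N^4$ is at most $N^{-2}+N^{-4}$. The immediate alarm is then raised except with probability $O(1/N)$.
* If all $s_i<N^2$, then all $|z_i|\le N^4/4$ except with probability $O(n^2/N^4)$, so the reduction changes no completed sum.

If no completed sum is changed by the reduction and there is no immediate alarm, then $T$ is computed to within $O(n^3/N^3)\le1$. The additional error probability is therefore at most $\delta/2$, both for expected streams and for threats. Each of the $2mL+1$ registers has $O(\log N)$ bits. ∎

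### A.6 Proofs of the statements in Table 1

For each row we give a feasible $H$ in (2), which bounds $r_m$ from above. We also give a matrix $\Sigma$ for the lower bound $r_m\ge\langle\Pi,\Sigma\rangle/\operatorname{vis}_m(\Sigma)$. Write $C_k=I_k-\mathbf 1\mathbf 1^\top/k$.

*One fault signature.* Let the unit vector $w$ span $\Pi\mathcal V$. Then $H=ww^\top/\sqrt3$ gives $r_m\le\sqrt3$. The matrix $\Sigma=ww^\top$ gives $r_m\ge1$ by (4).

*Periodic sequences.* Put $k=n/l$ and identify $\mathbb R^n=\mathbb R^k\otimes\mathbb R^l$. Let $e_\pm$ be the indicators of the two halves of $[k]$, normalized to unit length, and set
$$H=\lambda\,(e_-e_+^\top+e_+e_-^\top)\otimes C_l .$$
This matrix has zero diagonal, and its only nonzero component is the one for $J=[n]$. Moreover, $\|H\|_F^2\le2l\lambda^2$ and $\nu(H)\le2l\lambda$. For periodic $x$ we have $x^\top Hx=\lambda\|\Pi x\|^2$. Thus $r_m\le\max\{\sqrt{2l},\,2l/\sqrt m\}$.

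Conversely, take $\Sigma=\mathbf 1\mathbf 1^\top\otimes I_l$. Then $\langle\Pi,\Sigma\rangle=n-k\ge n/2$ and $\|\Sigma\|_F=k\sqrt l$. By (3), $(\Sigma-I)^J$ vanishes for $|J|\le l$ and has norm at most $2|J|/l$ otherwise. Summing over levels gives $\omega(\Sigma-I)^2\le8k^2$. Since $\operatorname{vis}_m(I)\le1$, (4) yields
$$\operatorname{vis}_m(\Sigma)\le4k\sqrt{\min\{l,m\}} .$$
Hence $r_m\ge l/(8\sqrt{\min\{l,m\}})$. The pattern in Section 4 has covariance $\epsilon^2\Pi\Sigma\Pi$, whose visibility is $\epsilon^2\operatorname{vis}_m(\Sigma)$.

*Step functions.* The second row is the case $l=1$ of the following argument. Put $k=b/l\ge2$ and identify $\mathbb R^n=\mathbb R^k\otimes\mathbb R^l\otimes\mathbb R^{n/b}$. In the last factor, let $e$ be the constant unit vector, and let $h$ be a unit vector with opposite constant values on the two halves. Define
$$B=C_k\otimes I_l\otimes ee^\top,\qquad B'=I_b\otimes hh^\top .$$
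Then $B$ is the projection onto $\Pi\mathcal V$, and $B'$ vanishes on $\mathcal V$.

Expand $C_k$ in the Haar basis. This writes $B$ as a sum of $k-1$ projections of rank $l$. The range of each lies in $U_J$, where $J$ is its support. This range is orthogonal to $U_{J^\pm}$, because on either half its vectors agree with expected drifts. These projections are therefore exactly the nonzero components of $B$. In the same way, the nonzero components of $B'$ are $b$ projections of rank one.

The matrix $H=\lambda\big(B-(1-1/k)B'\big)$ has zero diagonal and satisfies $\|H\|_F^2\le2b\lambda^2$ and $\nu(H)^2\le2bl\lambda^2$. For $x\in\mathcal V$ we have $x^\top Hx=\lambda\|\Pi x\|^2$. Thus
$$r_m\le\sqrt{2b\max\{1,l/m\}} .$$

Conversely, $\langle\Pi,B\rangle=(k-1)l\ge b/2$, and (4) gives $\operatorname{vis}_m(B)\le\sqrt{(k-1)\min\{l,m\}}$. Hence
$$r_m\ge\sqrt{(b/2)\max\{1,l/m\}} .\qquad∎$$
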